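# On the recovery of deep polynomial networks with expanding layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of recovering the weights of a deep network with polynomial activations from random examples. With one hidden layer this is tensor decomposition, which can be solved efficiently for random weights even when the width is a power of the input dimension. We prove the corresponding result at every fixed depth. For Gaussian weights and activations of degree $p\ge4$, a polynomial-time algorithm recovers every layer from a single noisy output, provided each width is at most the previous width raised to a power below $\lfloor p/2\rfloor$. For even $p$ this exponent is the conjectured limit of efficient algorithms already for one hidden layer.

## 1 Introduction

Networks with polynomial activations connect learning theory with tensor decomposition and with the reconstruction of arithmetic circuits. At fixed depth, the function computed by such a network can be learned by regression on monomials. Regression, however, returns a list of coefficients much larger than the network, and it does not identify any hidden neuron. Finding the network itself is the difficult part.

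For one hidden layer with $d$ inputs and even degree $p$, the average case is well understood. Efficient algorithms exist up to width about $d^{p/2}$ [4, 11], and a low-degree lower bound in a closely related model suggests that they cannot go further [19]. To our knowledge, no efficient algorithm was known for random networks with three or more polynomially expanding hidden layers, at any fixed degree. In this work we give one.

**Review of the problem.** Let $\phi_1,\dots,\phi_L$ be known polynomials, with degrees $p_\ell$ and leading coefficients $a_\ell$. The network is

$$h^{(0)}=x\in\mathbb R^{n_0},\qquad h^{(\ell)}=\phi_\ell\big(W_\ell h^{(\ell-1)}\big)\in\mathbb R^{n_\ell},\qquad f(x)=\langle v,h^{(L)}\rangle .$$

All weights are independent. The entries of $W_\ell$ are $\mathcal N(0,1/n_{\ell-1})$ and those of $v$ are $\mathcal N(0,1/n_L)$. The learner knows the widths and receives independent examples $(x,f(x)+\xi)$, where $x\sim\mathcal N(0,I)$, $\mathbb E[\xi|x]=0$ and $\mathbb E[\xi^2|x]\le1$.

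A neuron with a monomial activation can be rescaled without changing $f$. We therefore fix a normalization.

**Definition 1.** Set $D_0=I$. For $\ell=1,\dots,L$ write $W_\ell D_{\ell-1}=\Lambda_\ell\bar W_\ell$, where $\Lambda_\ell$ is diagonal and $\bar W_\ell$ has unit rows, and set $D_\ell=a_\ell\Lambda_\ell^{p_\ell}$. The *normalized weights* are $\bar W_1,\dots,\bar W_L$ and $\bar v=D_Lv$. They are defined up to the order of the neurons and the signs in each $\Lambda_\ell$.

Expansion causes two difficulties. If $n_1>n_0$, the first layer has no kernel that would reveal its rows. Moreover, even when that layer is known, its activations fill only an $n_0$-dimensional subset of $\mathbb R^{n_1}$, and the rest of the network is observed only there.

**Our contribution.** We show that the layers can nevertheless be removed one at a time, to any accuracy.

**Theorem 1.** *Fix $L\ge1$, $\kappa>0$, and activations of degrees $p_\ell\ge4$. Suppose that*

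$$n_{\ell-1}^{\kappa}\le n_\ell\le n_{\ell-1}^{\lfloor p_\ell/2\rfloor-\kappa},\qquad \ell=1,\dots,L. \tag{1}$$

*There is a randomized algorithm that uses $\mathrm{poly}(n_0,1/\varepsilon)$ examples and arithmetic operations, and has the following guarantees with probability $1-o(1)$ as $n_0\to\infty$.*

1. *It outputs the normalized weights with error at most $\varepsilon$.*
2. *Suppose that each $\phi_\ell$ is a monomial or has a non-zero coefficient of degree $p_\ell-1$. Then it outputs $W_1,\dots,W_L,v$ with error at most $\varepsilon$, up to reordering neurons and rescaling the neurons of monomial layers.*

The probability is over the weights, the examples and the algorithm. For example, quartic activations allow equal widths, and also the widths $d,d^{1.9},d^{3.6},\dots$. Any widths between $d$ and $d^A$, for an integer $A$, are allowed once the degrees are at least $2A+2$.

Part 2 needs some hypothesis on the activations. For $L=1$ and $\phi(t)=t^p+t$, the $n_1$ scales enter only through the $n_0$ linear coefficients of $f$.

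**Related work.** Kileel, Trager and Bruna [13] studied the algebraic geometry of deep polynomial networks. Usevich et al. [18] proved identifiability for many architectures, including those with non-increasing widths. Garg, Kayal and Saha [9] and Bafna et al. [2] decompose sums of powers of generic low-degree polynomials, a model with two levels of non-linearity. Tang et al. [16] recover deep polynomial networks from queries under input convexity, a structural assumption that centered Gaussian weights do not satisfy.

For other activations, Fornasier, Klock and Rauchensteiner [8] study the identification of two hidden layers from Hessians. Daniely, Srebro and Vardi [6] learn random constant-depth networks to any fixed accuracy, without recovering weights.

We use several known techniques. Random contractions that are unusually aligned with one component appear in Ma, Shi and Steurer [14], and spectral truncation of flattenings in Schramm and Steurer [15]. Our last layer uses the lifting idea of Hopkins, Schramm and Shi [12]. Near-orthogonality of traceless tensor powers is proved by Ghorbani et al. [10]. We bound sums over pairings by counting free indices against small factors, as Dyer and Gur-Ari [7] and Aitken and Gur-Ari [1] do for correlation functions of wide networks.

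## 2 Theoretical results

This section proves Theorem 1 from five lemmas, whose proofs are in Appendix B. We first fix notation and look at two simple cases.

**Notation.** A *form* is a homogeneous polynomial, which we identify with a symmetric tensor. We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor or form, and the operator norm of a matrix. For a vector $b$ we abbreviate $b^{\otimes r}$ to $b^r$. The contraction of $Q$ with a tensor $Y$ is $Q[Y]$, so $\partial_bQ=(\deg Q)\,Q[b]$. The product of forms is $QR=\mathrm{Sym}(Q\otimes R)$, and $\mathrm{Sym}$ is an orthogonal projection.

Inner products are sums over pairings:

$$\Big\langle\prod_{i=1}^r\langle a_i,x\rangle,\prod_{i=1}^r\langle b_i,x\rangle\Big\rangle=\frac1{r!}\sum_{\pi}\prod_{i=1}^r\langle a_i,b_{\pi(i)}\rangle . \tag{2}$$

In particular $\langle\langle a,x\rangle Q,R\rangle=\langle Q,R[a]\rangle$, and for $Q,Q'$ of degree $r$,

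$$(r+1)\big\langle\langle a,x\rangle Q,\langle b,x\rangle Q'\big\rangle=\langle a,b\rangle\langle Q,Q'\rangle+r\langle Q[b],Q'[a]\rangle . \tag{3}$$

When we discuss layer $\ell$ we write

$$d=n_{\ell-1},\quad n=n_\ell,\quad p=p_\ell,\quad s=\lfloor p/2\rfloor,\quad \mu=d^{-1/2},\quad \nu=n^{-1/2},\quad \rho=\mu+\nu .$$

The rows of $\bar W_\ell$ are $w_1,\dots,w_n$. We put $z_k=\langle w_k,x\rangle$ and $\Gamma_{jk}=\langle w_j,w_k\rangle$, and let $A_r$ be the matrix with columns $w_k^r$. The layer acts on forms in $n$ variables by substitution,

$$SG=S_\ell G=G(z_1^p,\dots,z_n^p)=\mathrm{Sym}\big(A_p^{\otimes\deg G}G\big).$$

The *tails* of the network are $F_L(h)=\langle\bar v,h\rangle$ and $F_{\ell-1}=S_\ell F_\ell$. Thus $F_0$ is the top-degree part of $f$. At layer $\ell$ we write

$$F=F_\ell,\quad m=\deg F,\quad P=SF,\quad \psi_k=S\partial_kF,\quad \psi_{jk}=S\partial_j\partial_kF .$$

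Constants $c,C>0$ depend only on $L$, $\kappa$ and the activations. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\prec b$ for $a\le b\log^Cd$. The letter $\delta$ denotes a quantity at most $d^{-c}$. It may change from line to line, and it absorbs logarithms. *With high probability* means with probability $1-d^{-\omega(1)}$, so union bounds over polynomially many events are implicit. Condition (1) and $p\ge4$ give

$$\rho\le\delta,\qquad \mu^s\le\delta\nu,\qquad n\rho^p\le\delta,\qquad \mu^{p-1}\le\nu\mu . \tag{4}$$

### 2.1 Examples

**Seeing through an expanding layer.** Take $p=4$ and let $G$ be quadratic. Then $SG$ is a combination of the products $z_j^4z_k^4$. By (2),

$$\langle z_1^4z_2^4,z_3^4z_4^4\rangle=\frac1{70}\sum_{r=0}^4\binom4r^2(\Gamma_{13}\Gamma_{24})^{4-r}(\Gamma_{14}\Gamma_{23})^r .$$

For random rows this has size $\prec\mu^8$. A row of the Gram matrix of the products has at most $n^2$ such entries, and $O(n)$ entries of size $\prec\mu^4$ with one new index. The diagonal entries are bounded below. So for $n\le d^{2-\kappa}$, the form $SG$ determines $G$ stably, although $G$ may have many more variables.

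**Isolating a neuron.** Differentiating $P$ exactly $p$ times along $w_k$ gives $p!\,\psi_k$ when all derivatives hit the same factor $z_k^p$. This term has norm about $\nu$. In the other terms a derivative hits a different neuron, which costs a factor $\mu$, or a second copy of neuron $k$, which costs a factor $\nu$.

**Intuition.** The second example suggests that $\nabla^pP/p!$ is close to $\sum_kw_k^p\otimes\psi_k$. This locates the rows approximately. The first example suggests that $(w_1,\dots,w_n,F)\mapsto P$ is well conditioned. This lets us remove the remaining error and read off $F$, which is the input for the next layer.

### 2.2 Main result

Each lemma below holds with high probability over the weights. The first two concern any layer.

**Lemma 1.**

- *(a) $|\Gamma_{jk}|\prec\mu$ for $j\ne k$, and any $d$ or fewer rows form a matrix of norm $\prec1$. Consequently $\|\bar W_\ell\|^2\prec1+n/d$, $\|A_r\|^2\prec1+n\mu^r$, and $\|A_p\|\le2$.*
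- *(b) $\|A_{p-1}\|\prec1$, and $A_r^TA_r\succeq cI$ for $r\ge s$.*
- *(c) If $y_k\perp w_k$ for all $k$, then $\|(I-\mathrm{Sym})\sum_kw_k^s\otimes y_k\|^2\ge c\sum_k|y_k|^2$.*

**Lemma 2.** *$\|SG\|\asymp\|G\|$ for all forms $G$ of degree at most $m$. Consequently $\|F_\ell\|\asymp1$ for every $\ell$.*

The remaining lemmas concern an inner layer, $\ell<L$, so that $m\ge4$.

**Lemma 3.**

*(a) Every entry of $F$ has size $\prec\nu^m$. If $G$ is a partial derivative of $F$ of order $t\in\{0,1,2\}$ and $1\le r\le p$, then*

$$\Big\|\partial_{w_k}^rSG-\frac{p!}{(p-r)!}z_k^{p-r}S\partial_kG\Big\|\prec\nu^t(\mu^r+\nu\rho),\qquad \|\partial_{w_k}^rSG\|\prec\nu^t(\mu^r+\nu).$$

*(b) Let $\psi_k^\circ=S(\partial_kF|_{h_k=0})$. Conditionally on all weights except column $k$ of $W_{\ell+1}$, the form $\psi_k^\circ$ is a centered Gaussian vector with covariance $\preceq\delta\nu^2I$. Moreover $\|\psi_k-\psi_k^\circ\|\prec\nu^2$ and $\|\psi_k\|\asymp\nu$.*

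**Lemma 4.** *The Gram matrix of the forms $z_k^{p-1}\psi_k$ is $\succeq c\nu^2I$. For every form $G$ of degree $m$ and all $y_k\perp w_k$,*

$$\Big\|SG+p\sum_kz_k^{p-1}\langle y_k,x\rangle\psi_k\Big\|^2\ge c\Big(\|G\|^2+\nu^2\sum_k|y_k|^2\Big).$$

The form on the left is the first-order change in $P$ when the rows move by $y_k$ and the tail moves by $G$. The lemma says that no change of the tail can hide a change of the rows. Since $G$ is arbitrary, we can correct one layer while knowing nothing about the later ones.

**Lemma 5.** *Given any form $\hat P$ with $\|\hat P-P\|\le\nu^2$, a polynomial-time algorithm finds, with high probability, unit vectors $\tilde w_k$ and forms $\tilde\psi_k$ such that*

$$|\tilde w_k-w_k|\prec\rho,\qquad \|\tilde\psi_k-\psi_k\|\le\delta\nu\qquad(k=1,\dots,n),$$

*for some choice of order and signs in Definition 1.*

*Proof (Theorem 1).* The polynomial $f$ has bounded degree and, with high probability, polynomially bounded coefficients. We average the label against each Hermite polynomial up to that degree. By Chebyshev's inequality, $\mathrm{poly}(n_0,1/\zeta)$ examples give all coefficients of $f$ with total error $\zeta$, with probability $1-o(1)$. In particular we obtain $F_0$.

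We now show how to pass from $P=F_{\ell-1}$ to $\bar W_\ell$ and $F=F_\ell$. The order and signs found at one layer change the rows of the next layer by a common orthogonal matrix. All events used in the lemmas are invariant under such a change.

**Remove an inner layer.** Suppose $\|\hat P-P\|\le\zeta\le\nu^2$, and apply Lemma 5. Let $\eta_0\prec\rho$ be its bound on $|\tilde w_k-w_k|$. We search over pairs $\theta=(y,G)$, where $y_k\perp\tilde w_k$, $|y_k|\le2\eta_0$, and $G$ is any form of degree $m$. Define

$$\Psi(\theta)=G\big(\langle\tilde w_1+y_1,x\rangle^p,\dots,\langle\tilde w_n+y_n,x\rangle^p\big),\qquad \|\theta\|^2=\|G\|^2+\nu^2\sum_k|y_k|^2 .$$

Then $P=\Psi(\theta^*)$ for the admissible pair $\theta^*=(y^*,F^*)$ with $\tilde w_k+y_k^*=w_k/\langle w_k,\tilde w_k\rangle$. Here $F^*$ is $F$ with its $k$-th variable multiplied by $\langle w_k,\tilde w_k\rangle^p$, so $\|\partial_kF^*-\partial_kF\|\le\delta\nu$.

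Consider any rows $w_k'=w_k+e_k$ with $|e_k|\prec\rho$, and let $A_r'$, $S'$, $z_k'$ be the associated objects. We claim that

$$\|A_r'-A_r\|\le\delta\qquad\text{for } r=p-1,\ p. \tag{5}$$

Up to reordering legs, the difference is a sum of boundedly many matrices with columns $w_k^{r-j}\otimes e_k^j$, where $j\ge1$. Each has squared norm at most

$$\|A_{r-j}\|^2\max_k|e_k|^{2j}\prec(1+n\mu^{r-j})\rho^{2j}\le\rho^2+n\rho^p .$$

This proves (5) by (4).

For forms $\psi_k'$ with $\|\psi_k'-\psi_k\|\le\delta\nu$, define the linear map

$$J_{w',\psi'}(y,G)=S'G+p\sum_k(z_k')^{p-1}\langle y_k,x\rangle\psi_k' .$$

If $Q$ is a matrix with columns $Q_k$, then $\|\sum_kQ_k\otimes R_k\|^2\le\|Q\|^2\sum_k\|R_k\|^2$. Together with (5) and Lemma 1(b), this shows that each of the two terms of $J_{w',\psi'}$ is within $\delta$, in operator norm, of the corresponding term of $J_{w,\psi}$.

We can compute $\tilde J=J_{\tilde w,\tilde\psi}$. A vector $y_k\perp\tilde w_k$ has a component of size at most $\delta|y_k|$ along $w_k$. Lemma 4 therefore gives $\|\tilde J\theta\|\ge c\|\theta\|$ on the subspace where all $y_k\perp\tilde w_k$. Let $\tilde J^+$ be the least-squares inverse on this subspace.

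For admissible $\theta=(y,G)$, write

$$\Psi(\theta)-P=\Psi(y,G-F^*)+\int_0^1\frac{d}{dt}\Psi\big(y^*+t(y-y^*),F^*\big)\,dt .$$

The first term is $S'(G-F^*)$ for nearby rows. The integrand is $J_{w',\psi'}(y-y^*,0)$ for nearby rows and $\psi_k'=S'\partial_kF^*$. By (5), these forms are within $\delta\nu$ of $\psi_k$. Hence

$$\|\Psi(\theta)-P-\tilde J(\theta-\theta^*)\|\le\delta\|\theta-\theta^*\| . \tag{6}$$

Start from $\theta=0$. Repeatedly replace $\theta$ by $\theta-\tilde J^+(\Psi(\theta)-\hat P)$, and then project each $y_k$ onto the ball of radius $2\eta_0$. The projection does not increase the distance to $\theta^*$. By (6), a step turns an error $E$ into at most $E/2+C\zeta$. After $O(\log(1/\zeta))$ steps the error is at most $C\zeta$. Normalizing the rows and rescaling $G$ accordingly gives each $w_k$, and $F$, with error at most $C\sqrt n\,\zeta$.

**Remove the last layer.** Now $P=\sum_k\bar v_kw_k^p$. With probability $1-O(n^{-1/2})$, all $|\bar v_k|\ge cn^{-2}$. By Lemma 1(b), the flattening $A_s\,\mathrm{diag}(\bar v)A_{p-s}^T$ of $P$ has rank $n$, and its non-zero singular values are at least $cn^{-2}$. Its column space is $\mathcal V=\mathrm{span}(w_k^s)$.

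By Lemma 1(c), the kernel of $I-\mathrm{Sym}$ on $\mathcal V\otimes\mathbb R^d$ is $\mathrm{span}(w_k^{s+1})$, and the other singular values are at least $c/\sqrt n$. Stacking an orthonormal basis of this kernel gives a third-order tensor

$$\sum_kw_k^s\otimes b_k\otimes w_k .$$

The square matrix $(b_k)$ has singular values in $[n^{-1/2},C]$, because they are the reciprocals of those of $A_{s+1}$. Both subspace computations have inverse-polynomial gaps, so we obtain such a tensor with polynomial loss of accuracy. Fact 3 of Appendix A gives the rows up to sign, and least squares gives $\bar v$.

Each of the $L$ stages loses accuracy only polynomially. Taking $\zeta$ to be a sufficiently high power of $\varepsilon/n_0$ proves part 1.

**Restore the scales.** With normalized weights, a neuron whose entry in $\Lambda_\ell$ is $\lambda_k$ applies the activation

$$\phi_\ell(\lambda_kt)/(a_\ell\lambda_k^p)=t^p+\beta_kt^{p-1}+\cdots .$$

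In a monomial layer we may take $\Lambda_\ell=I$. Otherwise $\beta_k$ is a known non-zero multiple of $1/\lambda_k$, and $|\lambda_k|\asymp1$ (Appendix B).

Suppose the scales below layer $\ell$ are known. Let $f^{(\ell)}$ be the normalized network with the true activations below layer $\ell$ and pure powers from layer $\ell$ on. We can compute $f-f^{(\ell)}$. Its homogeneous part of degree $\deg f-p_1\cdots p_{\ell-1}$ is

$$S_1\cdots S_{\ell-1}\sum_k\beta_kz_k^{p-1}\psi_k .$$

Indeed, in the input variables of layer $\ell$, every other use of lower-order coefficients reduces the degree by at least two. This is a linear system for $\beta$. It is polynomially conditioned by Lemma 2 together with Lemma 4, or with Lemma 1(b) when $\ell=L$. Solving it for each layer in turn gives $W_\ell=\Lambda_\ell\bar W_\ell D_{\ell-1}^{-1}$ and $v=D_L^{-1}\bar v$. $\square$

## 3 Discussion

We have shown that random polynomial networks of any fixed depth can be recovered in polynomial time, even when every layer expands. For even degrees, each layer may expand with any exponent below the one believed to limit a single layer. Improving this exponent in Theorem 1 would improve the known algorithms for random tensor decomposition, which is the case $L=1$. We do not prove a lower bound.

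For odd degrees our exponent is $1/2$ below the conjectured threshold $p/2$, and degrees two and three are not covered. The exponent of the running time is large and grows with the depth and the degrees. Extending the result to smoothed weights, or to depth that grows with the dimension, would require further ideas.

## References

[1] K. Aitken and G. Gur-Ari. On the asymptotics of wide networks with polynomial activations. arXiv:2006.06687, 2020.

[2] M. Bafna, J.-T. Hsieh, P. Kothari and J. Xu. Polynomial-time power-sum decomposition of polynomials. FOCS, 2022.

[3] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.

[4] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. FOCS, 2019.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

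[6] A. Daniely, N. Srebro and G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023.

[7] E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. arXiv:1909.11304, 2019.

[8] M. Fornasier, T. Klock and M. Rauchensteiner. Robust and resource efficient identification of two hidden layer neural networks. arXiv:1907.00485, 2019.

[9] A. Garg, N. Kayal and C. Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. FOCS, 2020.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[11] L. De Lathauwer, J. Castaing and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.

[12] S. Hopkins, T. Schramm and J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019.

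[13] J. Kileel, M. Trager and J. Bruna. On the expressive power of deep polynomial neural networks. NeurIPS, 2019.

[14] T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[15] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[16] J. Tang, Q. Chen, S. Ding and C. Fang. Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[18] K. Usevich, R. Borsoi, C. Dérand and M. Clausel. Identifiability of deep polynomial neural networks. NeurIPS, 2025.

[19] A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. STOC, 2023.

# Appendix

## A Review of previous work

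We use Gaussian concentration [5], the Davis–Kahan and Wedin perturbation bounds, and the following three results.

**Fact 1** [17]. Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le R$. Then $\Pr(\|\sum_iX_i\|\ge t)\le N2^{-t/R}$ for $t\ge6\|\sum_i\mathbb EX_i\|$.

For polynomial sizes this gives $\|\sum_iX_i\|\prec\|\sum_i\mathbb EX_i\|+R$ with high probability. It suffices that $\|X_i\|\le R$ hold with high probability, since discarding large summands only decreases the mean.

**Fact 2** [17]. Let $M_i$ be symmetric $N\times N$ matrices with $\|\sum_iM_i^2\|\le\tau^2$, and let $g_i$ be independent standard Gaussians. Then $\Pr(\|\sum_ig_iM_i\|\ge\tau t)\le2Ne^{-t^2/2}$.

**Fact 3** (robust Jennrich algorithm [3]). Let $X=\sum_{k=1}^na_k\otimes b_k\otimes c_k$ have $N$ entries. Suppose the matrices $(a_k)$ and $(b_k)$ each have $n$ singular values in $[1/K,K]$, and the $c_k$ are unit vectors with $|c_j\pm c_k|\ge1/K$ for $j\neq k$. Given $X$ with error at most $1/\mathrm{poly}(N,K,1/\varepsilon)$, a randomized polynomial-time algorithm returns every rank-one term with error at most $\varepsilon$, with probability $1-o(1)$.

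## B Theoretical results

In this appendix we prove Lemmas 1–5. We take all entries of $\Lambda_\ell$ positive, so that $D_\ell$ and $\bar W_\ell$ depend only on $W_1,\dots,W_\ell$. With high probability all rows of the weight matrices, and $v$, have norm $\asymp1$. By induction the diagonal entries of $\Lambda_\ell$ and $D_\ell$ then have size $\asymp1$.

### B.1 Proof of Lemma 1

*Proof (Lemma 1).* Condition on the earlier layers. Then $w_k=Dg_k/|Dg_k|$, where $D=D_{\ell-1}$ and the $g_k$ are independent standard Gaussian vectors.

The bound on $\Gamma_{jk}$ is a Gaussian tail bound. A $d\times d$ standard Gaussian matrix has norm above $(2+t)\sqrt d$ with probability at most $e^{-dt^2/2}$. Taking $t=C\sqrt{\log d}$ allows a union bound over all sets of $d$ rows. Splitting the rows into such sets bounds $\|\bar W_\ell\|$. Gershgorin's theorem, applied to $A_r^TA_r=(\Gamma_{jk}^r)$, gives the rest of (a).

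Applying $D$ and renormalizing changes (b) and (c) only by constants, if we read $|y_k|$ as the distance from $y_k$ to the line $\mathbb Rw_k$. We may therefore assume that the rows are uniform on the sphere.

Let $Z$ be a tensor of order $r$. A trace increases its norm by at most $\sqrt d$. Wick's formula therefore gives

$$\mathbb E\langle Z,w^r\rangle^2\le Cd^{-\lceil r/2\rceil}\|Z\|^2 ,$$

and the bound improves to $Cd^{-r}\|Z\|^2$ when all traces of $Z$ vanish. Since $\lceil(p-1)/2\rceil=s$, Fact 1 yields $\|A_{p-1}\|^2\prec1+nd^{-s}\le2$.

**Near-orthogonality.** Let $\alpha_1,\dots,\alpha_n$ be i.i.d. matrices of polynomial size. Suppose that $\|\alpha_k\|\le1$, that $n\|\mathbb E\alpha_k\alpha_k^T\|\le\delta$, and that $\|\alpha_j^T\alpha_k\|\le\delta$ with high probability for $j\ne k$. We claim that the block matrix $(\alpha_j^T\alpha_k)$, with its diagonal blocks removed, has norm at most $\delta$.

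For a set $U$ of indices, let $\alpha_U$ be the concatenation of the $\alpha_k$ with $k\in U$. Fix disjoint sets $U,V$ and apply Fact 1 three times.

- First, $\|\alpha_U\|^2\prec1$.
- Second, for $j\in V$ and conditionally on $\alpha_j$, we get $\|\alpha_U^T\alpha_j\|^2=\|\sum_{k\in U}\alpha_j^T\alpha_k\alpha_k^T\alpha_j\|\le\delta$.
- Third, conditionally on $\alpha_U$, we get $\|\alpha_U^T\alpha_V\|^2=\|\sum_{j\in V}\alpha_U^T\alpha_j\alpha_j^T\alpha_U\|\le\delta$.

Now group the pairs $j\ne k$ by the first binary digit in which they differ. This writes the block matrix as a sum of $O(\log n)$ direct sums of matrices $\alpha_U^T\alpha_V$, which proves the claim.

**Removing traces.** Let $H$ be the orthogonal projection onto traceless tensors. It commutes with permutations of the legs. For orthonormal $w,y$, let $\xi$ be a uniform unit vector orthogonal to both. Then $\mathbb E(w+i\xi)^s$ and $\mathbb E(w+i\xi)^s\otimes y$ are real and traceless. Since $\|\mathbb E\xi^j\|\le C\mu$ for $j\ge1$, they are within $C\mu$ of $w^s$ and $w^s\otimes y$. Hence $H$ moves these two tensors by at most $C\mu$.

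Apply the claim first to $\alpha_k=Hw_k^s$, and then to

$$\alpha_k:\ y\mapsto H(I-\mathrm{Sym})(w_k^s\otimes y).$$

In both cases $\|\mathbb E\alpha_k\alpha_k^T\|\le Cd^{-s}$ by the traceless bound. Up to an error $C\mu$ we may drop $H$ when computing $\alpha_j^T\alpha_k$. Every pairing then contains a factor $\Gamma_{jk}$, because $s\ge2$. So the hypotheses hold.

The diagonal blocks are $1+O(\mu)$ in the first case. In the second they are $\frac s{s+1}I+O(\mu)$ on $w_k^\perp$. Since $H$ is a contraction, this proves (c) and $A_s^TA_s\succeq cI$. The Schur product theorem extends the latter to $r>s$. $\square$

### B.2 Proof of Lemma 2

*Proof (Lemma 2).* Consider the Gram matrix of the forms $\prod_kz_k^{p\alpha_k}$, where $\alpha$ ranges over multi-indices of size $\deg G$. In (2), a pairing that joins only equal indices contributes a positive constant. Every other pairing contributes $\prec\mu$ in absolute value. Thus the diagonal entries are $\asymp1$, and the other entries have size $\prec\mu$.

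Fix $\alpha$. Only boundedly many $\alpha'$ are supported inside the support of $\alpha$. There are $O(n^t)$ choices of $\alpha'$ with $t\ge1$ indices outside it. For these, every pairing has at least $pt$ edges between unequal indices. The absolute values of the off-diagonal entries in the row therefore sum to

$$\prec\mu+\sum_{t=1}^m(n\mu^p)^t\le\delta .$$

So all eigenvalues are $\asymp1$. The Euclidean norm of the coefficients of $G$ is $\asymp\|G\|$, which proves the first statement. The second follows from $\|F_L\|=|\bar v|\asymp1$. $\square$

### B.3 Proof of Lemma 3

Let $B_a(b)$ be the matrix with columns $\langle w_j,b\rangle^aw_j^{p-a}$, so that $B_0=A_p$. For a form $G$ of degree $q$, the product rule gives

$$\partial_b^rSG=\sum_{a_1+\dots+a_q=r}c_a\,\mathrm{Sym}\big(B_{a_1}(b)\otimes\cdots\otimes B_{a_q}(b)\big)G, \tag{7}$$

with bounded coefficients $c_a$. The terms with a single non-zero $a_i$ add up to

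$$\frac{p!}{(p-r)!}\sum_j\langle w_j,b\rangle^rz_j^{p-r}S\partial_jG .$$

We call the other terms *split*.

*Proof (Lemma 3).* **Part (a).** We have $F(h)=\hat F(D_\ell h)$, where $\hat F$ is the top-degree part of the unnormalized network above layer $\ell$. It is independent of $W_1,\dots,W_\ell$, and we condition on these matrices.

For a fixed $h$, each pre-activation is conditionally Gaussian, with standard deviation equal to the root mean square of the previous layer. Induction over layers gives $|F(h)|\prec(\nu|h|)^m$ with high probability. By polarization, $|F[u_1\otimes\cdots\otimes u_m]|\prec\nu^m\prod_i|u_i|$ for fixed vectors $u_i$. This bounds the entries of $F$, also when $\ell=L$. Summing squares over rows gives, for fixed matrices $B_i$ of polynomial size,

$$\|(B_1\otimes\cdots\otimes B_m)F\|\prec\prod_{i=1}^m\nu\|B_i\|_F . \tag{8}$$

Apply (8) to (7) with $b=w_k$. Each of the $t$ partial derivatives contributes a factor $\nu$. A matrix $B_0$ contributes $1$. A matrix $B_a$ with $a\ge1$ contributes $\prec\nu+\mu^a$, or $\prec\mu^a$ once its $k$-th column is removed.

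The unsplit terms with $j\ne k$ thus total $\prec\nu^t\mu^r$. A split term has at least two factors $\nu+\mu^{a_i}$, so it is $\prec\nu^t(\mu^r+\nu\rho)$. Finally $\|S\partial_kG\|\prec\nu^{t+1}$, which gives the second bound.

**Part (b).** Let $g$ be column $k$ of $W_{\ell+1}D_\ell$. Its entries are independent centered Gaussians of variance $\asymp\nu^2$. Delete this column and normalize the rows of what remains. Write $z_i'$, $S'$, $F'$, $p'$, $n'$ for the resulting objects at layer $\ell+1$. None of them depends on $g$. The chain rule gives

$$\partial_kF|_{h_k=0}=\sum_ig_iQ_i,\qquad Q_i=c_i\,(z_i')^{p'-1}S'\partial_iF',\qquad c_i\asymp1 .$$

The proofs of Lemmas 1(a) and 2 apply to this layer, which has $n-1$ inputs. The form $F'$ differs from $F_{\ell+1}$ by a rescaling of its variables by factors $\asymp1$. Hence $\|F'\|\asymp1$ and $\|\partial_iF'\|^2\prec1/n'$.

By (3) and Lemma 2,

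$$\sum_i\|Q_i\|^2\asymp\sum_i\|\partial_iF'\|^2\asymp1 .$$

Dropping the symmetrization and using Lemma 1(a), for any vector $u$ we have

$$\Big\|\sum_iu_iQ_i\Big\|^2\prec\frac{1+n'\nu^{p'-1}}{n'}|u|^2\le\delta|u|^2 .$$

By Lemma 2 again, $\psi_k^\circ=\sum_ig_iSQ_i$ has conditional covariance $\preceq\delta\nu^2I$, with trace $\asymp\nu^2$. Gaussian concentration gives $\|\psi_k^\circ\|\asymp\nu$. The difference $\psi_k-\psi_k^\circ$ involves only the $O(n^{m-2})$ entries of $F$ with at least two indices equal to $k$. Its norm is therefore $\prec\nu^2$. $\square$

### B.4 Proof of Lemma 4

*Proof (Lemma 4).* Let $K_{jk}=\langle z_j^{p-1}\psi_j,z_k^{p-1}\psi_k\rangle$. Group the pairings by the number $r$ of explicit factors $z_k$ that are joined to $\psi_j$. This gives

$$K_{jk}=\sum_{r=0}^{p-1}c_r\,\Gamma_{jk}^{p-1-r}\big\langle\partial_{w_k}^r\psi_j,\partial_{w_j}^r\psi_k\big\rangle,\qquad c_r>0 .$$

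The matrix with $r=0$ is $\succeq c\nu^2I$, by the Schur product theorem and Lemmas 1(b) and 3(b). We show that the remaining matrices have absolute row sums at most $\delta\nu^2$.

By Lemma 3(a), their diagonal entries are at most $\delta\nu^2$. For $1\le r\le p-2$, the off-diagonal row sum is

$$\prec n\mu^{p-1-r}\nu^2(\nu^2+\mu^{2r})\le\nu^2(\mu+n\mu^p).$$

For $r=p-1$, Lemma 3(a) gives $\partial_{w_k}^{p-1}\psi_j=p!\,z_k\psi_{jk}+O(\delta\nu^2)$. By (3) and Lemma 3(a) with $t=2$, we have $|\langle z_k\psi_{jk},z_j\psi_{jk}\rangle|\le\delta\nu^4$ for $j\ne k$. So this row sum is also at most $\delta\nu^2$. We conclude that $K\succeq c\nu^2I$.

Now put $|y|^2=\sum_k|y_k|^2$ and

$$R=\sum_kz_k^{p-1}\langle y_k,x\rangle\psi_k=m\sum_{k_1,\dots,k_m}F_{k_1\dots k_m}\langle y_{k_1},x\rangle z_{k_1}^{p-1}z_{k_2}^p\cdots z_{k_m}^p .$$

Expand $\langle R,R\rangle$ and $\langle R,SG\rangle$ using (2). The pairings in $\langle R,R\rangle$ that join the two $y$ factors contribute

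$$\frac1{pm}\sum_{j,k}K_{jk}\langle y_j,y_k\rangle\ge c\nu^2|y|^2 .$$

In every other pairing, each $y$ factor is joined to a row. There are $q=2$ such factors in $\langle R,R\rangle$, and $q=1$ in $\langle R,SG\rangle$.

Fix such a pairing, and fix the pattern of equalities among the $2m$ indices. There are boundedly many choices. Suppose that $a$ index values occur only on the left and $a'$ only on the right, and put $t=a+a'$. Let $E$ be the number of edges that join two different rows.

Each of the $t$ values owns at least $p$ legs. Only $2q$ legs in total, and at most two on each side, lie on an edge containing a $y$ factor. Therefore

$$2E\ge pt-2q,\qquad 2E\ge(p-2)t\ge2t . \tag{9}$$

The $E$ edges contribute a factor $\prec\mu^E$. We apply the Cauchy–Schwarz inequality to the remaining sum over index values. Suppose that $y_{k_1}$ on the left is joined to $w_j$. If $j=k_1$ the term vanishes. Otherwise there are at most $m+a'-2$ values besides $k_1$ and $j$, so

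$$\sum F_{k_1\dots k_m}^2\langle y_{k_1},w_j\rangle^2\prec n^{-m}\,n^{m+a'-2}\,\|\bar W_\ell\|^2|y|^2\prec n^{a'}\rho^2\nu^2|y|^2 .$$

The corresponding sum for the right side is $\prec n^a\rho^2\nu^2|y|^2$ for $R$, and at most $n^a\|G\|^2$ for $SG$. The contribution of the pattern is therefore

$$\prec\mu^En^{t/2}\rho^q\big(\|G\|^2+\nu^2|y|^2\big).$$

If $t=0$ or $n\le d$, the second inequality in (9) bounds the prefactor by $\rho^q$. Otherwise $\rho\le2\mu$, and the first inequality bounds it by $4(n\mu^p)^{t/2}$. In both cases it is at most $\delta$. Together with $\|SG\|\ge c\|G\|$, this proves the lemma. $\square$

### B.5 Proof of Lemma 5

Let $\mathcal H$ be the space of forms of degree $p(m-1)$ on $\mathbb R^d$. The algorithm works with the known tensor

$$T=\nabla^p\hat P/p!\ \in\ \mathrm{Sym}^p(\mathbb R^d)\otimes\mathcal H .$$

It builds a list that contains a rough approximation to every row, discards the other candidates, and improves the survivors. The error $\|\hat P-P\|\le\nu^2$ is absorbed by each error term below.

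*Proof (Lemma 5).* **Build a list.** Let $\eta>0$ be a small constant and put $\tau=\nu/\eta$. The constants $C$ in this step do not depend on $\eta$.

Consider the map $Y\mapsto T[Y]$ on $(\mathbb R^d)^{\otimes s}$. Let $\Pi$ project onto the span of its right singular vectors with singular value at most $\tau$. Then

$$\|T[\Pi Y]\|\le\tau\|Y\|,\qquad \|Y-\Pi Y\|\le\|T[Y]\|/\tau . \tag{10}$$

For $\Xi\in(\mathbb R^d)^{\otimes(p-2s)}\otimes\mathcal H$, view $T[\Xi]$ as a symmetric $d^s\times d^s$ matrix, and put $M(\Xi)=\Pi T[\Xi]\Pi$. For any orthonormal basis $\Xi_i$,

$$\sum_i\|M(\Xi_i)Y\|^2\le\|T[\Pi Y]\|^2\le\tau^2\|Y\|^2 .$$

So if $\Xi$ is a centered Gaussian with covariance $\preceq\sigma^2I$, Fact 2 gives

$$\Pr\big(\|M(\Xi)\|\ge\sigma\tau t\big)\le2d^se^{-t^2/2} . \tag{11}$$

Fix $k$, and write $u=w_k$, $U=u^s$, $\gamma=\|\psi_k^\circ\|\asymp\nu$ and $\Phi=u^{p-2s}\otimes\psi_k^\circ/\gamma$. We claim that

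$$\|M(\Phi)-\gamma UU^T\|\le C\eta\nu . \tag{12}$$

Let $P^\circ=S(F|_{h_k=0})$ and $T^\circ=\nabla^pP^\circ/p!$. The entry bound in Lemma 3(a) gives $\|P-P^\circ-z_k^p\psi_k^\circ\|\prec\nu^2$. Hence $\|T-T^\circ\|\le C\nu$. By the product rule,

$$\nabla^p(z_k^p\psi_k^\circ)/p!=u^p\otimes\psi_k^\circ+z_kZ,\qquad \|Z\|\le C\nu .$$

Lemma 3 gives $\|\psi_k^\circ[u]\|\le\delta\nu$, so the contraction of $z_kZ$ with $\Phi$ has norm at most $\delta\nu$. Therefore $(T-T^\circ)[\Phi]=\gamma UU^T+O(\delta\nu)$. Also $\|T[U]\|\le C\nu$ by Lemma 3 and (4), so $\|U-\Pi U\|\le C\eta$ by (10).

To finish (12) we must bound $\Pi X\Pi$, where $X=T^\circ[\Phi]$. Choose $\delta_0=d^{-c}$ so that the covariance in Lemma 3(b) is $\preceq\delta_0^4\nu^2I$. Define $\Pi^\circ$ like $\Pi$, but from $T^\circ$ and with threshold $\nu/\delta_0$. Neither $T^\circ$ nor $\Pi^\circ$ depends on column $k$ of $W_{\ell+1}$. We may thus apply (11) to them, with $\Xi=\gamma\Phi$. It gives $\|\Pi^\circ X\Pi^\circ\|\prec\delta_0\nu$ with high probability. This event does not involve $\hat P$.

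Let $Y,Y'$ be unit tensors in the range of $\Pi$. Then $\|T^\circ[Y]\|\le2\tau$. Write $Y=Y_0+Y_1$ with $Y_0=\Pi^\circ Y$. We have $\|Y_1\|\prec\delta_0$ and $\|T^\circ[Y_0]\|\le2\tau$, and the same holds for $Y'$. Hence

$$|\langle Y,XY'\rangle|\le|\langle Y_0,XY_0'\rangle|+|\langle Y_1,XY'\rangle|+|\langle XY_0,Y_1'\rangle|\prec\delta_0\nu .$$

This proves (12).

The algorithm draws a standard Gaussian $\Xi$. By (11), the symmetric set $\mathcal C=\{\Xi:\|M(\Xi)\|\le C\tau\sqrt{\log d}\}$ has probability at least $1/2$. With $t=\eta^{-2}\sqrt{\log d}$, symmetry gives

$$\Pr(\Xi\in t\Phi+\mathcal C)=e^{-t^2/2}\,\mathbb E\big[1_{\mathcal C}\cosh(t\langle\Phi,\Xi\rangle)\big]\ge\tfrac12d^{-1/(2\eta^4)} .$$

On this event $\|M(\Xi)/t-\gamma UU^T\|\le C\eta\nu$. So the top eigenvector of $M(\Xi)$ is within $C\eta$ of $\pm U$. The top left singular vector of its $d\times d^{s-1}$ flattening is then within $C\eta$ of $\pm u$.

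We add this singular vector to the list, and repeat polynomially many times. With high probability the list contains a vector within $C\eta$ of $\pm w_k$ for every $k$.

**Bound the split terms in every direction.** For a unit vector $b$, define the set of *heavy* indices

$$\mathcal I=\{j:|\langle w_j,b\rangle|>\vartheta\},\qquad \vartheta=\mu^{1/2}\log^Cd .$$

For $C$ large, the Gram matrix of any $3/\vartheta^2$ or fewer rows is within $1/\log d$ of the identity. The same holds for their tensor powers. It follows that $|\mathcal I|\le2/\vartheta^2$ and $\sum_{j\in\mathcal I}\langle w_j,b\rangle^2\le1+1/\log d$.

By Lemma 1(a), the $d$ largest numbers $|\langle w_j,b\rangle|$ have sum of squares $\prec1$, so all others are $\prec\mu$. For $q\ge2$ this gives

$$\sum_{j\notin\mathcal I}|\langle w_j,b\rangle|^q\prec\vartheta^{q-2}+n\mu^q . \tag{13}$$

For $q=p$ the right side is at most $\delta$. In particular $\sum_j|\langle w_j,b\rangle|^p\le2$.

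For $1\le a\le p-1$, divide the columns of $B_a(b)$ into heavy and light ones. Separating the diagonal of its Gram matrix and using (13), the light part has squared norm

$$\prec\vartheta^{2a}+\mu^{p-a}(\vartheta^{2a-2}+n\mu^{2a})\prec\mu^a .$$

The heavy part is a matrix of norm at most $2$ times a diagonal matrix of Frobenius norm at most $2$. By the entry bound, applying heavy parts to $t$ legs of $F$ gives norm $\prec\nu^t$. A split term of (7), with $G=F$ and $r=p$, therefore has norm

$$\prec\prod_{i:\,a_i>0}(\nu+\mu^{a_i/2})\prec\mu^{p/2}+\nu(\nu+\mu^{1/2})\le\delta\nu .$$

This holds for all $b$ simultaneously. By polarization, all unit vectors $b_1,\dots,b_p$ satisfy

$$\Big\|T[b_1\otimes\cdots\otimes b_p]-\sum_j\psi_j\prod_i\langle w_j,b_i\rangle\Big\|\le\delta\nu . \tag{14}$$

Hölder's inequality, with $\sum_{j\ne k}|\Gamma_{jk}|^p\le\delta$, then gives

$$\|T[b_1\otimes\cdots\otimes b_p]\|\le C\nu,\qquad \|T[w_k\otimes e\otimes b_3\otimes\cdots\otimes b_p]\|\le\delta\nu \tag{15}$$

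for every unit vector $e\perp w_k$.

**Discard false candidates.** Define the $d\times d$ matrix and the scalar

$$N(b)=\big\langle T[b^{p-2}],T[b^p]\big\rangle_{\mathcal H},\qquad \lambda(b)=\|T[b^p]\|^2 .$$

By (13), (14) and Hölder's inequality, in operator norm

$$N(b)=\sum_{j\in\mathcal I}c_jw_jw_j^T+O(\delta\nu^2),\qquad c_j=\langle w_j,b\rangle^{p-2}\langle\psi_j,T[b^p]\rangle . \tag{16}$$

Fix a constant $c_*>0$ with $\|\psi_k\|^2\ge2c_*\nu^2$ for all $k$, and a small constant $\eta_1$. We keep a candidate $b$ if

$$\lambda(b)\ge c_*\nu^2,\qquad \|N(b)-\lambda(b)bb^T\|\le\eta_1\nu^2 .$$

At $b=\pm w_k$ we have $\mathcal I=\{k\}$ and $\lambda(b)=\|\psi_k\|^2+O(\delta\nu^2)$, and the second norm is at most $\delta\nu^2$. By (15), both $N$ and $\lambda$ are $C\nu^2$-Lipschitz on the sphere. If $\eta$ is small compared with $\eta_1$, an approximation to every row is therefore kept.

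Conversely, suppose $b$ is kept. The matrix of heavy rows is within $1/\log d$ of one with orthonormal rows $w_j'$. By (16), the matrix $\sum_{j\in\mathcal I}c_jw_j'w_j'^T$ is within $2\eta_1\nu^2$ of $\lambda(b)bb^T$. Its top eigenvalue is therefore simple and positive, and its top eigenvector is one of the $w_j'$. So $b$ is within $C\eta_1$ of some $\pm w_j$.

**Improve the survivors.** To each kept vector we repeatedly apply

$$b\mapsto N(b)b/|N(b)b| .$$

This map is odd, so assume $t=|b-u|\le C\eta_1$ with $u=w_k$. Let $e\perp u$ be a unit vector. By Lemma 3(a) and (4), up to errors $\prec\nu\rho$,

$$T[u^p]=\psi_k,\qquad T[u^{p-1}\otimes e]=z_k\partial_e\psi_k .$$

Also $|\langle z_k\partial_e\psi_k,\psi_k\rangle|=|\langle\partial_e\psi_k,\psi_k[u]\rangle|\prec\nu^2\rho$. Thus $|\langle e,N(u)u\rangle|\prec\nu^2\rho$.

Now expand $\langle e,N(b)b\rangle=\langle T[b^{p-1}\otimes e],T[b^p]\rangle$ in powers of $b-u$. Each linear term has a factor in which $T$ is contracted with both $u$ and $e$. By (15),

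$$|\langle e,N(b)b\rangle|\le\nu^2\big(\rho\log^Cd+\delta t+Ct^2\big),\qquad \langle u,N(b)b\rangle\ge c_*\nu^2 .$$

For $\eta_1$ small, the new distance to $u$ is at most $t/2+\rho\log^Cd$. After $O(\log d)$ steps it is $\prec\rho$.

Distinct rows are nearly orthogonal, so we can remove duplicates up to sign. This leaves exactly one vector $\tilde w_k$ for each row. Finally we set $\tilde\psi_k=T[\tilde w_k^p]$. By (14) and (15) it is within $\delta\nu$ of $\psi_k$, for the corresponding choice of signs. $\square$
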